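\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\title{Typical Hands-Off Rate in Sparse Optimal Control\\ of Single-Input Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article asks how sparse the sparse optimal control is for a typical initial state.
We take a controllable single-input linear system of order $n$ with a bounded input and a horizon $T$, and we draw the initial state uniformly from the reachable set.
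The hands-off rate is the fraction of the horizon on which the optimal control vanishes.
We express its mean as a ratio of expected determinants and deduce that the mean is at least $2^{-n}\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{2/(\pi n)}$.
For even $n$, harmonic oscillators on a long horizon attain this order.
The main theorem treats systems for which $T$ times the spectral radius of the state matrix stays bounded as $n\to\infty$.
For all of them the mean hands-off rate is $n^{-(3/2-\sqrt2)+o(1)}$, and so is the rate itself with probability tending to one.
The proof relates the value function to the extreme values of a logarithmically correlated random field.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A {\em sparse optimal control}, or {\em maximum hands-off control}~\cite{NQN}, brings a given state to the origin in a given time while keeping the actuator off as long as possible.
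Its value function $V_0$ records the shortest possible time of operation.
Building on H\'ajek's work on $L^1$ optimization~\cite{Haj}, Ikeda and Nagahara proved that $V_0$ is continuous on the reachable set of a controllable single-input system with a nonsingular state matrix~\cite{IN1}.
They later proved strict convexity under the same assumption~\cite{IN2}, and continuity and convexity without the nonsingularity~\cite{IN3}.

These results describe the shape of $V_0$ but not its size.
The actuator rests all the time if the initial state is the origin, and it never rests if the initial state is on the boundary of the reachable set.
In a high dimension almost all of the volume lies near that boundary.
It is therefore natural to ask: {\em for a typical state in the reachable set, on what fraction of the horizon can the actuator rest?}
We know of no earlier study of this question.
For a system of order $n$, the convexity of $V_0$ guarantees only a mean fraction of $1/(n+1)$.

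We give two answers for controllable single-input systems and a uniformly distributed initial state.
First, the mean fraction is always at least of order $n^{-1/2}$, and for even $n$ this order is attained.
Second, if the eigenvalues of the state matrix are $O(1/T)$, where $T$ is the horizon, then the mean fraction is
\[
n^{-\kappa+o(1)},\qquad \kappa\triangleq\tfrac32-\sqrt2=0.0857\ldots,
\]
wherever the eigenvalues lie in that range.
This covers the chain of $n$ integrators on any horizon, and every controllable system on a sufficiently short horizon.

The exponent arises as follows.
The mean fraction is comparable to the ratio of the expected $\ell^2$ and $\ell^1$ norms of the vector $(1/P'(x_i))_i$, where $P$ is a random polynomial whose zeros $x_i$ form a Jacobi ensemble.
The expected $\ell^1$ norm is of order $n^{1/2}$.
The $\ell^2$ norm is governed by the places where $|P|$ is exceptionally small, and its expectation is $n^{\sqrt2-1+o(1)}$.

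Several tools come from elsewhere.
The formula for the mean uses the lift zonoid of Koshevoy and Mosler~\cite{KM}, whose volume they studied as a multivariate Gini index.
The view of random characteristic polynomials through the extremes of logarithmically correlated fields is due to Fyodorov, Hiary and Keating~\cite{FHK}.
For $\beta$-ensembles with soft edges, the leading order of the maximum was obtained by Bourgade, Lopatto and Zeitouni~\cite{BLZ}.
We need exponential moments for an ensemble with hard edges, down to the scale $1/n$.
We prove them by Johansson's loop equation method~\cite{Joh} and the moment argument of Bourgade, Mody and Pain~\cite{BMP}.

Section~\ref{sec:preliminaries} lists the notation and the classical facts that we use.
Section~\ref{sec:problem} defines the hands-off rate and shows that its mean determines its typical size.
Section~\ref{sec:mean} gives the formula for the mean and the general lower bound.
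Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:example} computes examples of low order, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

The Euclidean norm is $\|\cdot\|$.
For a measurable signal $u$ on $[0,T]$, $\|u\|_1$ and $\|u\|_\infty$ are the usual norms, and $\|u\|_0$ is the Lebesgue measure of $\{t:u(t)\ne0\}$.
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
These constants, and those implied by $O(\cdot)$, are absolute, except that in Section~\ref{sec:main} they may depend on the number $L$ of Assumption~\ref{ass}.
We put $\Delta(\bm x)\triangleq\prod_{i<j}(x_j-x_i)$.
We use the following known facts.

\begin{itemize}
\item[(F1)] {\em Volume of a zonoid}~\cite{Vit}.
If $\bm f$ is a bounded random vector in $\R^d$, then $\mathcal Z(\bm f)\triangleq\{\E[v\bm f]:0\le v\le1\}$, where $v$ ranges over random variables, is compact and convex.
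Its volume is $\E|\det(\bm f_1,\dots,\bm f_d)|/d!$, where the $\bm f_i$ are independent copies of $\bm f$.

\item[(F2)] {\em Inequalities of Khintchine and Borell}~\cite{BGVV}.
For independent uniform signs $\sigma_i$ and a real vector $\bm a$, we have $\E|\sum_i\sigma_ia_i|\asymp\|\bm a\|$.
If $\bm\xi$ is uniform on a convex body, then each coordinate satisfies $\E\xi_i^4\le C(\E\xi_i^2)^2$.

\item[(F3)] {\em Selberg's integral}~\cite[Ch.~4]{For}.
We have $Z_N\triangleq\int_{[-2,2]^N}|\Delta(\bm x)|\,d\bm x=4^{N(N+1)/2}\prod_{k=0}^{N-1}\binom{2k+1}{k}^{-1}$. In particular,
\[
\varrho_N\triangleq NZ_{N-1}/Z_N=N4^{-N}\tbinom{2N-1}{N-1}\asymp\sqrt N.
\]

\item[(F4)] {\em Harish-Chandra--Itzykson--Zuber formula}~\cite{IZ}.
If $U$ is Haar distributed on the unitary group $\mathrm U(n)$, then for $\bm\lambda\in\mathbb C^n$ and $\bm x\in\R^n$,
\[
\det(e^{\lambda_ix_j})=\frac{\Delta(\bm\lambda)\Delta(\bm x)}{\prod_{k<n}k!}\;\E\exp\tr\bigl(\diag(\bm\lambda)U\diag(\bm x)U^*\bigr).
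\]

\item[(F5)] {\em Poincar\'e inequality on $\mathrm U(n)$}~\cite[Ch.~5]{Mec2}.
Let $(E_k)$ be a Hilbert--Schmidt orthonormal basis of the skew-Hermitian matrices, and let $\partial_kF(U)=\frac{d}{ds}F(e^{sE_k}U)|_{s=0}$.
Every smooth $F$ satisfies $\E|F-\E F|^2\le(C/n)\,\E\sum_k|\partial_kF|^2$.
\end{itemize}

\section{Sparse Optimal Control Problem and Hands-Off Rate}
\label{sec:problem}

Throughout, the system
\begin{equation}
\frac{d\bm x(t)}{dt}=A\bm x(t)+Bu(t),\qquad A\in\R^{n\times n},\quad B\in\R^{n\times1},\tag{S}\label{eq:S}
\end{equation}
is assumed to be controllable, and $T>0$ is fixed.
Let $\mathcal U(\bm\xi)$ be the set of controls with $\|u\|_\infty\le1$ that steer $\bm x(0)=\bm\xi$ to $\bm x(T)=\bm0$.
It is nonempty exactly when $\bm\xi$ belongs to the {\em reachable set}
\[
R(T)\triangleq\Bigl\{\int_0^Te^{-At}Bu(t)\,dt:\|u\|_\infty\le1\Bigr\},
\]
which is a symmetric convex body.
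On this set the value functions
\[
V_0(\bm\xi)\triangleq\min_{u\in\mathcal U(\bm\xi)}\|u\|_0,\qquad
V_1(\bm\xi)\triangleq\min_{u\in\mathcal U(\bm\xi)}\|u\|_1
\]
are well defined, equal, convex and continuous~\cite[Theorems 2--5]{IN3}.
They are also even.
In~\cite{IN1} the cost is the measure of the closed support; under the assumption of that paper, its value function is again $V_1$.

\begin{definition}[Hands-off rate]
The {\em hands-off rate} of $\bm\xi\in R(T)$ is $H(\bm\xi)\triangleq1-V_0(\bm\xi)/T$.
The {\em mean hands-off rate} is $\overline H\triangleq\E H(\bm\xi)$, where $\bm\xi$ is uniform on $R(T)$.
\end{definition}

The distribution of $H$ does not depend on the choice of linear coordinates in the state space.
In terms of the sets $R_\alpha=\{V_0\le\alpha\}$ of~\cite{IN1}, we have $\PP(H\ge s)=\vol R_{(1-s)T}/\vol R(T)$.
A standard log-concavity argument shows that the mean gives the typical size of $H$.

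\begin{lemma}\label{lem:typical}
For $0<\varepsilon<1$, we have $\PP(\varepsilon\overline H\le H\le\overline H/\varepsilon)\ge1-2\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Markov's inequality gives $\PP(H>\overline H/\varepsilon)\le\varepsilon$.
Put $\phi(s)=\PP(H\ge s)$ and $r=\varepsilon\overline H$.
Then $\phi(r)>0$, and we may assume $\phi(r)<1$.
Since $H$ is concave, $\phi$ is log-concave by the Brunn--Minkowski inequality.
As $\phi(0)=1$, we get $\phi(s)\le\phi(r)^{s/r}$ for $s\ge r$. Hence
\[
\overline H=\int_0^1\phi(s)\,ds\le r+\frac{r\phi(r)}{-\log\phi(r)}\le\frac{r}{1-\phi(r)},
\]
that is, $\PP(H<r)\le\varepsilon$.
\end{IEEEproof}

\section{Mean of the Value Function}
\label{sec:mean}

\subsection{A Determinant Formula}

It is convenient to allow a more general object.
Let $\bm g$ be a bounded random vector in $\R^n$ that is not almost surely contained in a proper linear subspace, and put
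\[
K=\{\E[u\bm g]:|u|\le1\},\qquad
h(\bm\xi)=\max\{\E[1-|u|]:|u|\le1,\ \E[u\bm g]=\bm\xi\}.
\]
If $\bm g=e^{-At}B$ with $t$ uniform on $[0,T]$, then $K=R(T)/T$ and $h(\bm\xi/T)=H(\bm\xi)$.
In that case the mean of $h$ over $K$ is $\overline H$.

\begin{lemma}\label{lem:formula}
Let $\bm g_0,\dots,\bm g_n$ be copies of $\bm g$ and let $\sigma_0,\dots,\sigma_n$ be uniform signs, all independent.
Put $D_i=|\det(\bm g_j)_{j\ne i}|$. Then
\begin{equation}\label{eq:formula}
\frac1{\vol K}\int_Kh(\bm\xi)\,d\bm\xi=\frac{\E\bigl|\sum_{i=0}^n\sigma_iD_i\bigr|}{\E\sum_{i=0}^nD_i}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $K=2\mathcal Z(\bm g)-\E\bm g$, (F1) gives $\vol K=2^n\,\E D_0/n!$.
Let $\sigma$ be a uniform sign independent of $\bm g$, and consider twice the lift zonoid of $\sigma\bm g$:
\[
\widehat K=2\mathcal Z\bigl((1,\sigma\bm g)\bigr)
=\bigl\{\bigl(\E[v_++v_-],\,\E[(v_+-v_-)\bm g]\bigr):0\le v_\pm\le1\bigr\}.
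\]
Its projection to $\R^n$ is $K$.
For $u=v_+-v_-$ we have $v_++v_-\ge|u|$, with equality when $v_\pm$ are the positive and negative parts of $u$.
So the lowest point of the fiber over $\bm\xi$ is $1-h(\bm\xi)$.
The substitution $(v_+,v_-)\mapsto(1-v_-,1-v_+)$ shows that the fiber is symmetric about $1$.
Hence $\vol\widehat K=2\int_Kh$.

Now take the matrix with columns $(1,\sigma_i\bm g_i)$, multiply column $i$ by $\sigma_i$, and expand the determinant along the first row.
The result is $\sum_i\pm\sigma_iD_i$, with signs that depend only on the $\bm g_j$.
By (F1), $\vol\widehat K=2^{n+1}\E|\sum_i\sigma_iD_i|/(n+1)!$, and \eqref{eq:formula} follows.
\end{IEEEproof}

\subsection{The Smallest Mean Hands-Off Rate}

\begin{theorem}\label{thm:universal}
For every controllable system \eqref{eq:S} of order $n$ and every $T>0$,
\begin{equation}\label{eq:universal}
\overline H\ge2^{-n}\binom{n}{\lfloor n/2\rfloor}.
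\end{equation}
Conversely, for every even $n$ there is a controllable system of order $n$, with $A$ nonsingular, such that $\overline H\le C/\sqrt n$ for all sufficiently large $T$.
\end{theorem}
\begin{IEEEproof}
The $D_i$ have equal means.
Jensen's inequality, applied conditionally on the signs in \eqref{eq:formula}, gives $\overline H\ge\E|\sigma_0+\dots+\sigma_n|/(n+1)$.
This number is the right side of \eqref{eq:universal}.

For the converse let $n=2k$, and take rationally independent frequencies $\nu_1,\dots,\nu_k>0$.
Choose the harmonic oscillators for which $e^{-At}B=(\cos\nu_jt,\sin\nu_jt)_{j\le k}$.
This system is controllable and $A$ is nonsingular.
Let $t$ be uniform on $[0,T]$.
By Weyl's equidistribution theorem, as $T\to\infty$ the vector $e^{-At}B$ converges in law to $\bm g=(\cos\theta_j,\sin\theta_j)_{j\le k}$, with independent uniform angles.
By Lemma~\ref{lem:formula}, $\overline H$ converges to $\E h(\bm\xi)$, where $h$ and $K$ belong to this $\bm g$ and $\bm\xi$ is uniform on $K$.
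It suffices to show $\E h(\bm\xi)\le C/\sqrt n$.

For a unit vector $\bm p$, the variable $\bm p\cdot\bm g$ has the law of $\sum_ja_j\cos\theta_j$, where $a_j$ is the norm of the $j$th planar block of $\bm p$.
Its second moment is $1/2$ and its fourth moment is at most $3/4$.
H\"older's inequality gives $2/5\le\E|\bm p\cdot\bm g|\le1$.
In particular $K$ lies in the unit ball.

Fix $\bm\xi=r\bm\xi'$ with $0\le r\le1$ and $\bm\xi'\in\partial K$.
Let $\bm p$ be an outer unit normal at $\bm\xi'$, so that $\bm p\cdot\bm\xi'=\E|\bm p\cdot\bm g|$.
If $|u|\le1$ and $\E[u\bm g]=\bm\xi$, then $\E[(1-|u|)|\bm p\cdot\bm g|]\le\E|\bm p\cdot\bm g|-\bm p\cdot\bm\xi\le1-r$. Therefore
\begin{equation}\label{eq:smallball}
h(\bm\xi)\le\PP\bigl(|\bm p\cdot\bm g|\le n^{-1/2}\bigr)+\sqrt n\,(1-r).
\end{equation}

Suppose that all coordinates of $\bm\xi'$ have modulus less than $1/10$.
Any two blocks then contribute at most $1/5$ to $\bm p\cdot\bm\xi'\ge2/5$.
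Since $\|\bm\xi'\|\le1$, the sum of $a_j^2$ over the remaining blocks is at least $1/25$.
Hence $\sum_{i<j<l}a_i^2a_j^2a_l^2\ge1/(6\cdot25^2)$.
The characteristic function of $\cos\theta_j$ is the Bessel function $J_0$.
It satisfies $|J_0(s)|\le(1+cs^2)^{-1/4}$, because $J_0(s)=1-s^2/4+O(s^4)$, $|J_0(s)|<1$ for $s\ne0$, and $J_0(s)=O(|s|^{-1/2})$.
Thus $\prod_j|J_0(a_js)|\le(1+cs^6)^{-1/4}$, which is integrable.
So $\bm p\cdot\bm g$ has a density bounded by $C$, and the probability in \eqref{eq:smallball} is at most $C/\sqrt n$.

Finally let $\bm\xi$ be uniform on $K$.
Then $\E[1-r]=1/(n+1)$ and $\PP(r\le1/2)=2^{-n}$.
By the symmetries of $K$ all coordinates of $\bm\xi$ have the same law.
So $\E\xi_i^2\le1/n$, and $\E\xi_i^4\le C/n^2$ by (F2). It follows that
\[
\PP\bigl(\max_i|\xi_i'|\ge1/10\bigr)\le2^{-n}+\sum_i\PP(|\xi_i|\ge1/20)\le C/n.
\]
On this event we use $h\le1$, and off it we use \eqref{eq:smallball}.
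This gives $\E h(\bm\xi)\le C/\sqrt n$.
\end{IEEEproof}

\section{Hands-Off Rate of High-Order Systems}
\label{sec:main}

The oscillators above make many turns within the horizon.
We now consider systems whose modes vary by a bounded amount over the horizon.

\begin{assumption}\label{ass}
The system \eqref{eq:S} is controllable, and every eigenvalue $\lambda$ of $A$ satisfies $T|\lambda|\le L$.
\end{assumption}

Let $\E_N$ denote expectation with respect to the density $|\Delta(\bm x)|/Z_N$ on $[-2,2]^N$, a Jacobi ensemble with $\beta=1$. Put
\[
P_N(y)=\prod_{i=1}^N(y-x_i),\qquad S=\sum_{i=1}^Nx_i,\qquad w_i=\frac1{|P_N'(x_i)|},\qquad \bm w=(w_i)_{i\le N}.
\]
If $\bm x^{(i)}$ is $\bm x$ without its $i$th entry, then $|\Delta(\bm x^{(i)})|=w_i|\Delta(\bm x)|$.
Hence, for $F\ge0$,
\begin{equation}\label{eq:palm}
\E_N\sum_iF(x_i,\bm x^{(i)})=\varrho_N\int_{-2}^2\E_{N-1}\bigl[|P_{N-1}(y)|\,F(y,\bm x)\bigr]\,dy.
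\end{equation}
If $v$ and $F$ are smooth and $v(\pm2)=0$, integration by parts against the Lipschitz function $|\Delta|$ gives
\begin{equation}\label{eq:ibp}
\E_N\Bigl[\Bigl(\sum_iv'(x_i)+\sum_{i<j}\frac{v(x_i)-v(x_j)}{x_i-x_j}\Bigr)F+\sum_iv(x_i)\frac{\partial F}{\partial x_i}\Bigr]=0.
\end{equation}
The choice $v=4-x^2$, $F=e^{sS}$ yields $(N+1)\E_N[Se^{sS}]\le4Ns\,\E_Ne^{sS}$ for $s\ge0$.
Since the law of $S$ is symmetric, we obtain
\begin{equation}\label{eq:trace}
1\le\E_Ne^{sS}\le e^{2s^2},\qquad s\in\R.
\end{equation}

\subsection{Reduction to the Jacobi Ensemble}

\begin{lemma}\label{lem:reduction}
Under Assumption~\ref{ass}, put $N=n+1$ and $\mu=-T\tr(A)/(4n)\in[-L,L]$.
If $n$ is sufficiently large in terms of $L$, then
\[
\overline H\asymp N^{-1/2}\,\E_N\bigl[e^{\mu S}\|\bm w\|\bigr].
\]
\end{lemma}
\begin{IEEEproof}
The substitution $t=T(x+2)/4$ turns $e^{-At}B$ into $e^{\Lambda x}\bm b$, where $\Lambda=-TA/4$ and $\bm b=e^{-AT/2}B$.
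Let $\bm\lambda$ list the eigenvalues of $\Lambda$.
The matrix $\Lambda_0=\diag(\bm\lambda)-\mu I$ has trace zero and operator norm at most $2L$.
For $\bm x\in[-2,2]^n$ and a Haar unitary $U$, put $M=U\diag(\bm x)U^*$ and $\Xi=\tr(\Lambda_0M)$. Then
\begin{equation}\label{eq:hciz}
\det(e^{\Lambda x_1}\bm b,\dots,e^{\Lambda x_n}\bm b)=k_0\,\Delta(\bm x)\,e^{\mu\sum_ix_i}\,\E e^{\Xi},
\qquad k_0=\frac{\det(\bm b,\Lambda\bm b,\dots,\Lambda^{n-1}\bm b)}{\prod_{k<n}k!}.
\end{equation}
For distinct eigenvalues this follows from (F4) by diagonalizing $\Lambda$, and in general it follows by continuity.
Controllability gives $k_0\ne0$.

We claim that $|\E e^\Xi|\asymp1$ for large $n$, uniformly in $\bm x$.
We use Stein's method for eigenfunctions of the Laplacian, as in~\cite{Mec1}.
In the notation of (F5), we have $\partial_kM=[E_k,M]$, $\sum_kE_k^2=-nI$ and $\sum_kE_kME_k=-(\tr M)I$.
Since $\tr\Lambda_0=0$, it follows that $\sum_k\partial_k^2\Xi=-2n\Xi$.
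Integration by parts on $\mathrm U(n)$ gives
\begin{equation}\label{eq:stein}
\E[\Xi e^{s\Xi}]=s\,\E[\Theta e^{s\Xi}],\qquad
\Theta\triangleq\frac1{2n}\sum_k(\partial_k\Xi)^2=-\frac1{2n}\tr\bigl([M,\Lambda_0]^2\bigr).
\end{equation}
Here $|\Theta|\le C$.
The same identity with $\re\Lambda_0$ in place of $\Lambda_0$ shows that $\E e^{s\re\Xi}\le e^{Cs^2}$.
Moreover, $\partial_k\Theta=\tr(E_kQ)/n$ for a matrix $Q$ that does not depend on $k$ and has operator norm at most $C$.
Thus $\sum_k|\partial_k\Theta|^2\le C/n$, and (F5) gives $\E|\Theta-\E\Theta|^2\le C/n^2$.
By \eqref{eq:stein} and the Cauchy--Schwarz inequality, $f(s)=\E e^{s\Xi}$ satisfies $f'(s)=s(\E\Theta)f(s)+O(1/n)$ on $[0,1]$.
Hence $f(1)=e^{\E\Theta/2}+O(1/n)$, which proves the claim.

Now take $N=n+1$ independent uniform points of $[-2,2]$.
By \eqref{eq:hciz} and the claim, the determinants in Lemma~\ref{lem:formula} satisfy $D_i\asymp|k_0||\Delta(\bm x)|e^{\mu S}w_i$.
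From \eqref{eq:formula} and (F2) we get
\[
\overline H\asymp\frac{\E_N[e^{\mu S}\|\bm w\|]}{\E_N[e^{\mu S}\sum_iw_i]}.
\]
By \eqref{eq:palm}, the denominator is $\varrho_N\,\E_n[e^{\mu S}]\int_{-2}^2e^{\mu y}dy$.
This is of order $\sqrt N$ by (F3) and \eqref{eq:trace}.
\end{IEEEproof}

\subsection{Exponential Moments}

For complex $\zeta$ with $|\zeta|<1$ put $d_\zeta(x)=1-x\zeta+\zeta^2$, and define the analytic functions
\[
Y(\zeta)=\sum_{i=1}^N\log d_\zeta(x_i),\qquad
G(\zeta)=N-\zeta Y'(\zeta)=\sum_{i=1}^N\frac{1-\zeta^2}{d_\zeta(x_i)},
\]
with $Y(0)=0$. Thus $e^{Y(\zeta)}=\zeta^NP_N(\zeta+1/\zeta)$, $G(0)=N$ and $G'(0)=S$.
If $x_i=2\cos\phi$, the $i$th term of $G$ is the average of the two numbers $(1+\zeta e^{\pm\ii\phi})/(1-\zeta e^{\pm\ii\phi})$.
Hence $\re G>0$.

In the next two lemmas $N\ge2$, and
\[
\Phi=\sum_{j}a_j\re Y(\omega_j),\qquad a_j\in\R,\quad\sum_j|a_j|\le5,\quad|\omega_j|\le1-1/N,
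\]
is a finite sum.
We write $\E_*F=\E_N[Fe^\Phi]/\E_Ne^\Phi$ and $\|F\|_*=(\E_*|F|^2)^{1/2}$.

\begin{lemma}\label{lem:local}
If $|\zeta|\le1-1/(2N)$, then $\|G(\zeta)-N\|_*\le C/(1-|\zeta|)$.
\end{lemma}
\begin{IEEEproof}
Put $\eta=1-|\zeta|$, $v(x)=\zeta(4-x^2)/d_\zeta(x)$ and $k(x)=(1-\zeta^2)/d_\zeta(x)$.
Direct calculation gives
\[
\frac{v(x)-v(y)}{x-y}=1-k(x)k(y),\qquad k^2=\zeta\frac{\partial k}{\partial\zeta}+\frac{1+\zeta^2}{1-\zeta^2}\,k.
\]
By partial fractions, the function $J(\zeta,\omega)\triangleq-\sum_iv(x_i)\,\partial Y(\omega)/\partial x_i$ equals
\begin{equation}\label{eq:J}
\sum_i\frac{\zeta\omega(4-x_i^2)}{d_\zeta(x_i)d_\omega(x_i)}
=G(\omega)-N-\omega\,\frac{G(\zeta)-G(\omega)}{\zeta-\omega}+\frac{\zeta\omega}{1-\zeta\omega}\bigl(G(\zeta)+G(\omega)\bigr).
\end{equation}
So \eqref{eq:ibp}, applied to $Fe^\Phi$, becomes the loop equation
\begin{equation}\label{eq:loop}
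\E_*[(\Pi+\mathcal R)F]=2\,\E_*\sum_iv(x_i)\frac{\partial F}{\partial x_i},
\end{equation}
where $\Pi=G(\zeta)^2-N^2$ and
\[
\mathcal R=\zeta G'(\zeta)+\frac{1+\zeta^2}{1-\zeta^2}\,G(\zeta)-N+\sum_ja_j\bigl(J(\zeta,\omega_j)+J(\zeta,\bar\omega_j)\bigr).
\]

Since $\re G>0$, the Schwarz--Pick lemma gives, for all $\zeta,\omega$ in the unit disc,
\[
|G(\zeta)-G(\omega)|\le\frac{|\zeta-\omega|}{1-|\zeta|}\bigl(|G(\zeta)|+|G(\omega)|\bigr).
\]
Consequently $|G'(\zeta)|\le2|G(\zeta)|/\eta$ and $|J(\zeta,\omega)|\le C(N+|G(\zeta)|+|G(\omega)|)/\eta$.
Since $G(\bar\zeta)=\overline{G(\zeta)}$, we also have $|G(\omega)|\le3|G(\zeta)|$ whenever $|\omega-\bar\zeta|\le\eta/2$.
Cauchy's estimate then gives $|\partial_\omega J(\zeta,\bar\zeta)|\le C(N+|G(\zeta)|)/\eta^2$.

Let $m\ge N$ be the maximum of $\|G(\omega)\|_*$ over $|\omega|\le1-1/(2N)$.
Then $\|\mathcal R\|_*\le Cm/\eta$.
In \eqref{eq:loop} take $F=\overline\Pi=G(\bar\zeta)^2-N^2$.
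For this $F$ we have $\sum_iv(x_i)\,\partial F/\partial x_i=2\bar\zeta\,G(\bar\zeta)\,\partial_\omega J(\zeta,\bar\zeta)$, so
\[
\|\Pi\|_*^2\le C(m/\eta)\|\Pi\|_*+C(m/\eta)^2.
\]
Hence $\|\Pi\|_*\le Cm/\eta$.
At a point where $m$ is attained, this gives $m^2\le N^2+\|\Pi\|_*\le N^2+CNm$, and so $m\le CN$.
Finally, $\re G>0$ implies $|\Pi|\ge N|G(\zeta)-N|$, and the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:laplace}
Put $\Gamma(\zeta,\omega)=-\log|(1-\zeta\omega)(1-\zeta\bar\omega)|$. Then
\begin{equation}\label{eq:laplace}
\log\E_Ne^\Phi=-\frac12\sum_ja_j\log|1-\omega_j^2|+\frac12\sum_{j,l}a_ja_l\,\Gamma(\omega_j,\omega_l)+O(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that all $|\omega_j|\le r$, where $1/2\le r\le1-1/N$, and put $\delta=G-N=-\zeta Y'$.
On the disc of radius $r$, Lemma~\ref{lem:local} and Cauchy's formula give $\|\delta\|_*\le C/(1-r)$ and $\|\delta'\|_*\le C/(1-r)^2$.
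The second bound also holds for divided differences of $\delta$ on this disc.
Substitute $G=N+\delta$ in \eqref{eq:J}, and in \eqref{eq:loop} with $F=1$. For $|\zeta|\le r$ we obtain
\[
\E_*\delta(\zeta)+\frac{\zeta^2}{1-\zeta^2}+\sum_ja_j\Bigl(\frac{\zeta\omega_j}{1-\zeta\omega_j}+\frac{\zeta\bar\omega_j}{1-\zeta\bar\omega_j}\Bigr)=O\Bigl(\frac1{N(1-r)^2}\Bigr).
\]
The left side is analytic and vanishes at $0$, so by the maximum principle we may divide it by $\zeta$:
\begin{equation}\label{eq:meanY}
\E_*Y'(\zeta)=\frac{\zeta}{1-\zeta^2}+\sum_ja_j\Bigl(\frac{\omega_j}{1-\zeta\omega_j}+\frac{\bar\omega_j}{1-\zeta\bar\omega_j}\Bigr)+O\Bigl(\frac1{N(1-r)^2}\Bigr).
\end{equation}
The case $r=1/2$ implies the same estimate for $0\le r<1/2$.

Now move the points out from the origin along $\omega_j(r)=\min\{r,|\omega_j|\}e^{\ii\arg\omega_j}$, $0\le r\le1-1/N$.
For all but finitely many $r$, the derivative of $\log\E_Ne^\Phi$ is $\sum_ja_j\re[\omega_j'(r)\,\E_*Y'(\omega_j(r))]$.
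By \eqref{eq:meanY}, it differs from the derivative of the main terms of \eqref{eq:laplace} by $O(N^{-1}(1-r)^{-2})$.
This error has a bounded integral over $[0,1-1/N]$, and both functions vanish at $r=0$.
\end{IEEEproof}

\subsection{The Exponent}

From here on $\gamma\triangleq\sqrt2$.
We bound the expectation in Lemma~\ref{lem:reduction} from above and from below.

\begin{lemma}\label{lem:upper}
If $N\ge4$ and $|\mu|\le L$, then $\E_N[e^{\mu S}\|\bm w\|]\le CN^{\gamma-1}$.
\end{lemma}
\begin{IEEEproof}
Put $n=N-1$ and $a=2-\gamma\in(0,1)$. By \eqref{eq:palm},
\begin{equation}\label{eq:u1}
\E_N\sum_iw_i^\gamma=\varrho_N\int_{-2}^2\E_n|P_n(y)|^{a-1}\,dy.
\end{equation}

We first replace this negative moment by a positive one, using a localized interpolation.
Fix $y\in[-2,2]$, let $m$ be the odd number among $n-1$ and $n$, and put
\[
q(t)=\frac{\sin(m\arcsin s)}{ms},\qquad s=\frac{t-y}4.
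\]
This is a polynomial in $t$ of degree $m-1<n$.
It satisfies $q(y)=1$ and $|q(t)|\le\min\{1,4/(m|t-y|)\}$ on $[-2,2]$.
Lagrange interpolation at $x_1,\dots,x_n$ gives $1=\sum_iq(x_i)P_n(y)/((y-x_i)P_n'(x_i))$. Therefore
\[
|P_n(y)|^{a-1}\le\sum_i|q(x_i)|\,|y-x_i|^{a-1}\,\frac{\prod_{j\ne i}|y-x_j|^a}{|P_n'(x_i)|}.
\]
When we apply \eqref{eq:palm}, the denominator cancels, and we obtain
\begin{equation}\label{eq:u2}
\E_n|P_n(y)|^{a-1}\le\varrho_n\,\E_{n-1}|P_{n-1}(y)|^a\int_{-2}^2|q(t)|\,|y-t|^{a-1}dt
\le C\varrho_n\,n^{-a}\,\E_{n-1}|P_{n-1}(y)|^a.
\end{equation}

Next we bound the positive moment.
Let $k=n-1\ge2$, $y=2\cos\theta$ with $0<\theta<\pi$, $r=1-1/k$ and $\omega=re^{\ii\theta}$.
For real $\phi$ we have $|1-re^{\ii\phi}|^2\ge r|1-e^{\ii\phi}|^2$.
Hence $|y-x|\le|d_\omega(x)|/r$ for $x\in[-2,2]$, and $|P_k(y)|\le4e^{\re Y(\omega)}$.
Similarly $|1-\omega^2|\ge2r\sin\theta\ge\sin\theta$.
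Lemma~\ref{lem:laplace}, for $k$ points, now gives
\[
\E_k|P_k(y)|^a\le Ck^{a^2/2}(\sin\theta)^{-(a+a^2)/2}.
\]
Since $|dy|=2\sin\theta\,d\theta$ and $a<1$, the integral of this over $y$ is at most $Ck^{a^2/2}$.

Together with \eqref{eq:u1}, \eqref{eq:u2} and (F3), this gives
\[
\E_N\sum_iw_i^\gamma\le CN^{1-a+a^2/2}=CN^{\gamma(\gamma-1)}.
\]
As $\|\bm w\|\le(\sum_iw_i^\gamma)^{1/\gamma}$, the lemma follows from H\"older's inequality and \eqref{eq:trace}.
\end{IEEEproof}

For the lower bound we bias the measure at a marked point, a device that goes back to Kahane and Peyri\`ere~\cite{KP}.

\begin{lemma}\label{lem:lower}
If $N\ge16$ and $|\mu|\le L$, then
$\E_N[e^{\mu S}\|\bm w\|]\ge N^{\gamma-1}\exp\bigl(-C\sqrt{\log N\log\log N}\bigr)$.
\end{lemma}
\begin{IEEEproof}
Put $\ell=\log N$, $X=-\re Y$, $\theta_j=\pi/4+j/N$ and $\omega_j=(1-1/N)e^{\ii\theta_j}$ for $1\le j\le N$.

{\em Step 1: a deterministic bound.}
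Let $z=\omega_j+1/\omega_j$.
Then $|P_N(z)|\le4e^{-X(\omega_j)}$, $|\im z|\ge1/N$ and $|1-\omega_j^2|\ge1$.
Since $\sum_i(z-x_i)^{-1}=\omega_jG(\omega_j)/(1-\omega_j^2)$, we have
\[
\sum_i|z-x_i|^{-2}=\frac{|\im\sum_i(z-x_i)^{-1}|}{|\im z|}\le N|G(\omega_j)|.
\]
The Cauchy--Schwarz inequality, applied to $1/P_N(z)=\sum_i1/(P_N'(x_i)(z-x_i))$, gives
\begin{equation}\label{eq:l1}
\|\bm w\|\ge\tfrac14\,e^{X(\omega_j)}\bigl(N|G(\omega_j)|\bigr)^{-1/2}\qquad\text{for every }j.
\end{equation}

{\em Step 2: the biased measures.}
For $\theta,\theta'\in[\pi/4,3\pi/4]$ and $r,r'\in[0,1)$,
\begin{equation}\label{eq:cov}
\Gamma(re^{\ii\theta},r'e^{\ii\theta'})=-\log\max\{1-r,\,1-r',\,|\theta-\theta'|\}+O(1).
\end{equation}
For points in this sector the first sum in \eqref{eq:laplace} is $O(1)$.
In particular $\E_Ne^{\gamma X(\omega_j)}\asymp N$.
Let $\E^j$ be the expectation $\E_*$ with $\Phi=\gamma X(\omega_j)$, and let $\Sigma=\sum_ie^{\gamma X(\omega_i)}$.
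By Jensen's inequality,
\begin{equation}\label{eq:l2}
\E_N[e^{\mu S}\|\bm w\|]=\sum_j\E_N\bigl[e^{\gamma X(\omega_j)}\bigr]\,\E^j\Bigl[\frac{e^{\mu S}\|\bm w\|}{\Sigma}\Bigr]
\ge cN\sum_j\exp\E^j\bigl[\mu S+\log\|\bm w\|-\log\Sigma\bigr].
\end{equation}

Fix $j$ and put $s=\sqrt{(\log\ell)/\ell}\le1$.
Lemma~\ref{lem:local} gives $\E^j|G(\omega_j)|\le CN$.
With Cauchy's formula for $S=G'(0)$, it also gives $\E^j|S|\le C$.
Lemma~\ref{lem:laplace} and \eqref{eq:cov} give $\E^je^{-sX(\omega_j)}\le Ce^{-s\gamma\ell+s^2\ell/2}$.
By Jensen's inequality, $\E^jX(\omega_j)\ge\gamma\ell-C\sqrt{\ell\log\ell}$.
From \eqref{eq:l1} we conclude that
\begin{equation}\label{eq:l3}
\E^j\bigl[\mu S+\log\|\bm w\|\bigr]\ge(\gamma-1)\ell-C\sqrt{\ell\log\ell}.
\end{equation}

{\em Step 3: the size of $\Sigma$.}
For integers $0\le k\le\ell$ put
\[
\zeta_k=(1-e^{-k})e^{\ii\theta_j},\qquad I_k=\bigl\{i:e^{-k-1}<(|i-j|+1)/N\le e^{-k}\bigr\}.
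\]
The sets $I_k$ partition $\{1,\dots,N\}$, and $I_k$ has at most $2Ne^{-k}$ elements.
Let $i\in I_k$.
By \eqref{eq:cov}, $\Gamma(\omega_i,\omega_i)=\ell+O(1)$, while each of $\Gamma(\omega_i,\omega_j)$, $\Gamma(\zeta_k,\omega_i)$, $\Gamma(\zeta_k,\omega_j)$ and $\Gamma(\zeta_k,\zeta_k)$ is $k+O(1)$.
Since $3\gamma<5$, Lemma~\ref{lem:laplace} applies and yields
\begin{equation}\label{eq:l4}
\E^je^{\gamma(X(\omega_i)-X(\zeta_k))}\le CNe^{-k},\qquad
\E^je^{s(X(\zeta_k)-\gamma k)}\le Ce^{s^2k/2}.
\end{equation}
Define
\[
W=\sum_k(Ne^{-k})^{-2}\sum_{i\in I_k}e^{\gamma(X(\omega_i)-X(\zeta_k))},\qquad
X^*=\max_k\bigl(X(\zeta_k)-\gamma k\bigr).
\]
As $\gamma^2=2$, we have $e^{\gamma X(\zeta_k)}\le e^{\gamma X^*}e^{2k}$, and hence $\Sigma\le N^2e^{\gamma X^*}W$.
By \eqref{eq:l4}, $\E^jW\le C\ell$ and $\E^je^{sX^*}\le C\ell e^{s^2\ell/2}$.
Jensen's inequality gives $\E^j\log W\le\log(C\ell)$ and $\E^jX^*\le C\sqrt{\ell\log\ell}$. Therefore
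\[
\E^j\log\Sigma\le2\ell+C\sqrt{\ell\log\ell}.
\]
Inserting this and \eqref{eq:l3} in the $N$ terms of \eqref{eq:l2} proves the lemma.
\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa=3/2-\sqrt2$.
For every $L\ge0$ there are $C$ and $n_0$, depending only on $L$, with the following property.
If the single-input system \eqref{eq:S} has order $n\ge n_0$ and satisfies Assumption~\ref{ass}, then
\begin{equation}\label{eq:main}
n^{-\kappa}\exp\bigl(-C\sqrt{\log n\log\log n}\bigr)\le\overline H\le Cn^{-\kappa}.
\end{equation}
Moreover, outside a subset of $R(T)$ of relative volume at most $2/\log n$,
\[
\Bigl|\log\Bigl(1-\frac{V_0(\bm\xi)}T\Bigr)+\kappa\log n\Bigr|\le C\sqrt{\log n\log\log n}.
\]
\end{theorem}
\begin{IEEEproof}
Since $(\gamma-1)-1/2=-\kappa$, Lemmas~\ref{lem:reduction}, \ref{lem:upper} and \ref{lem:lower} give \eqref{eq:main}.
The second statement follows from \eqref{eq:main} and Lemma~\ref{lem:typical} with $\varepsilon=1/\log n$.
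\end{IEEEproof}

\section{Examples}
\label{sec:example}

We begin with the scalar system $\dot x=ax+bu$, with $a>0$ and $b\ne0$, whose value function is computed in~\cite{IN1}.
The average of $|\sigma_0D_0+\sigma_1D_1|$ over the signs is $\max\{D_0,D_1\}$.
For $t_0,t_1$ independent and uniform on $[0,T]$, formula \eqref{eq:formula} gives
\[
\overline H=\frac{\E e^{-a\min\{t_0,t_1\}}}{2\,\E e^{-at_0}}=\frac1{1-e^{-aT}}-\frac1{aT}.
\]
Direct integration of $V_0(\xi)=-a^{-1}\log(1-a|\xi|/|b|)$ over $R(T)$ gives the same value.
For the parameters $a=1$ and $T=5$ used in~\cite{IN1}, it is about $0.807$.

Next consider the chain of $n$ integrators.
Here $D_i$ is proportional to the absolute Vandermonde determinant of the times other than $t_i$, so $\overline H$ does not depend on $T$.
We label the times in increasing order.
For $n=1$ we have $D_0=D_1$, and for $n=2$ we have $D_1=D_0+D_2$.
In both cases the average of $|\sum_i\sigma_iD_i|$ over the signs is $\frac12\sum_iD_i$.
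Hence $\overline H=1/2$, and equality holds in \eqref{eq:universal}.

For $n=3$ we have $D_0+D_2=D_1+D_3$, and the average over the signs is
\[
\tfrac18\Bigl(3\sum_iD_i+2|D_0-D_1|+2|D_0-D_3|\Bigr).
\]
If $x,y,z$ are the successive gaps between the times, then up to a common factor
\[
D_0=yz(y+z),\qquad D_3=xy(x+y),\qquad D_1-D_0=D_2-D_3=xz(x+2y+z).
\]
By homogeneity we may take the gaps to be independent standard exponential variables.
Then $\E\sum_iD_i=28$, $\E|D_0-D_1|=6$ and $\E|D_0-D_3|=5$.
So $\overline H=53/112\approx0.473$, whereas the bound \eqref{eq:universal} is $3/8$.
For large $n$, Theorem~\ref{thm:main} applies with $L=0$.

\section{Conclusion}
\label{sec:conclusion}

We have measured the sparsity that a controllable single-input system of order $n$ allows for a uniformly chosen state in its reachable set.
The mean hands-off rate is never below order $n^{-1/2}$, and for even $n$ this order is attained.
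When the eigenvalues are $O(1/T)$, the mean and the typical rate are $n^{-(3/2-\sqrt2)+o(1)}$.
The two bounds in \eqref{eq:main} fix the exponent but differ by a factor $n^{o(1)}$, so the exact order remains open.
It also remains open how the exponent changes when $L$ grows with $n$.

\end{document}
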